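\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\title{\LARGE \bf
On almost global convergence of volume-constrained \\
formations of undirected multi-agent systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper studies the undirected gradient law in which all agents descend one common potential made of distance errors and signed volume errors. We consider formations, in any dimension and of any size, that can be built by attaching one agent at a time to a clique of earlier agents through a nondegenerate simplex. These include all facet-connected triangular and tetrahedral meshes. We construct constant positive gains under which the desired shape, with the correct orientation, is reached from almost every initial condition. We then determine how unequal the gains have to be. For $n$ agents, bounded edge lengths and uniformly nondegenerate simplices, the ratio of the largest to the smallest gain can be made independent of $n$ on strips of bounded degree, polynomial in $n$ on stacked formations, and exponential in $n$ in general. Planar examples show that polynomial and exponential growth, respectively, cannot be avoided in the last two cases, even if some gains may be zero.
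\end{abstract}

\section{INTRODUCTION}

Distance-based formation control is attractive because the agents need no common orientation \cite{OPA}. Its standard tool is the gradient of a potential, and its standard difficulty is that this potential has incorrect local minima. Even on triangulated Laman graphs, where the correct distances can be reached almost globally \cite{CBB}, each triangle may end up flipped.

Anderson et al. \cite{ASSAS} added signed area errors to the potential and analyzed the resulting undirected law for three and four agents in the plane. Larger formations were then handled by giving up the common potential. In the hierarchical strategy of \cite{SASD}, an agent follows two earlier agents, which ignore it. Cao et al. \cite{CSAS} found a gain for which this works with arbitrary triangles. Sugie et al. \cite{STAS} determined the admissible gains for isosceles triangles and showed that high gain can create stable incorrect equilibria for other shapes. Related directed laws, also for three dimensions, are given in \cite{LQZK}, \cite{LQ}, and a rigidity theory for signed constraints is developed in \cite{KSAA}.

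Recent convergence results for undirected graphs use additional resources. The planar laws of \cite{ZWM}, \cite{BZRM} work on trees, but neighbors exchange messages and, in general, store angles. For pure distance errors, one extra coordinate per agent removes the incorrect local minima on the complete graph \cite{YZ}. These results do not tell whether the law of \cite{ASSAS} itself can be made to work in three dimensions or on meshes with interior agents, nor what gains it would need.

This paper answers both questions. Theorem 1 gives almost global convergence in every dimension, for any number of agents, whenever the formation can be built simplex by simplex. One may expect the gains to decay geometrically along the construction, in imitation of a hierarchy. Theorem 2 shows that an exponential range of gains is indeed unavoidable for some formations. For strips and stacked formations, however, Theorem 1 compresses a hierarchy of depth up to $n$ into $O(1)$ and $O(\log n)$ levels of gains, respectively.

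Three ingredients come from other fields. Describing a configuration by lengths, angles and torsions, and fixing its chirality by signed volumes, is classical in molecular distance geometry \cite{CH}. The ordering in Lemma 3 is modeled on partial correlation vines \cite{KC}, and it is combined with the heavy path decomposition of \cite{ST}.

\section{PROBLEM SETTING}

Let $d\ge 2$ and $n\ge d+1$. The agents obey
\[
\dot p_i=u_i,\qquad p_i\in{\bf R}^d,\quad i\in{\cal V}=\{1,\dots,n\},
\]
and sense one another over an undirected graph ${\cal G}=({\cal V},{\cal E})$. A target $q=(q_1,\dots,q_n)$ is given. The set ${\cal P}$ of correct configurations consists of the images of $q$ under proper rigid motions, so reflections are excluded.

Let ${\cal C}$ be the set of cliques with $d+1$ agents, each listed in a fixed order. For $\{i,j\}\in{\cal E}$ and $\sigma=(i_0,\dots,i_d)\in{\cal C}$, put
\begin{align*}
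D_{ij}&=\|p_i-p_j\|^2,\\
Z_\sigma&=\frac1{d!}\det[\,p_{i_1}-p_{i_0},\dots,p_{i_d}-p_{i_0}\,].
\end{align*}
A star denotes the value at $q$. The control law is
\begin{align}
u_i&=-\frac{\partial V}{\partial p_i},\label{eq:law}\\
V&=\frac14\sum_{\cal E}w_{ij}(D_{ij}-D_{ij}^*)^2
+\frac12\sum_{\cal C}K_\sigma(Z_\sigma-Z_\sigma^*)^2.\nonumber
\end{align}
Agent $i$ can evaluate $u_i$ from the relative positions of its neighbors in any right-handed frame. No memory or communication is used.

Gains $w_{ij},K_\sigma\ge0$ are called {\it admissible} if $p(t)$ converges to a point of ${\cal P}$ for almost every $p(0)$. Some exceptions are inevitable, since coincident agents form an equilibrium. The {\it spread} $\Gamma$ is the largest gain divided by the smallest nonzero gain.

{\bf Assumption 1:}~ Each agent $k\ge2$ has a {\it base} ${\cal B}_k\subset\{1,\dots,k-1\}$ of $\min(k-1,d)$ agents, and there is $\rho\ge1$, such that
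\begin{itemize}
\item[(A)] $T_k:={\cal B}_k\cup\{k\}$ is a clique;
\item[(B)] in the target, all altitudes of each simplex $T_k$ are at least $1/\rho$, and all edges of ${\cal G}$ have length at most $\rho$.
\end{itemize}

Condition (B) holds for some $\rho$ as soon as the target simplices are nondegenerate. Any mesh of nondegenerate $d$-simplices that is connected through shared facets satisfies the assumption. Indeed, if each simplex is visited after one of its neighbors, every simplex but the first brings at most one new agent.

The edges $\{k,i\}$ with $i\in{\cal B}_k$ are called {\it base edges}. Two subclasses are distinguished.
\begin{itemize}
\item The formation is {\it stacked} if any two members of any base are joined by a base edge. The graph may have further edges. For $d=2$, the base edges then form a spanning triangulated Laman graph.
\item It is a {\it strip} if it is stacked, has only base edges, and $k-1\in{\cal B}_k$ for all $k$.
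\end{itemize}
Below, $c,C,C_1,C_2$ are positive constants depending only on $d$ and $\rho$. The values of $c$ and $C$ may change from line to line.

\section{PROPOSED METHOD}

The main result is as follows.

{\bf Theorem 1:}~ Under Assumption 1, there are constant gains, all positive, such that the Hessian of $V$ has a negative eigenvalue at every equilibrium of (\ref{eq:law}) outside ${\cal P}$. From almost every initial condition, $p(t)$ converges exponentially to a point of ${\cal P}$. The gains can be chosen with
\begin{itemize}
\item[(a)] $\Gamma\le C^{\,n}$ in all cases;
\item[(b)] $\Gamma\le n^{C}$ if the formation is stacked;
\item[(c)] $\Gamma\le \Delta^{C}$ if it is a strip of maximum degree $\Delta$.
\end{itemize}

We first split $V$ into pieces that each control one length or one angle. We then arrange the pieces in levels and choose the gains.

\subsection{Analysis for a single hinge}

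List each base in some order $s_1(k),s_2(k),\dots$. The {\it block} $b=(k,j)$ is the base edge $\{k,s_j\}$. Its {\it owner} is $k$ and its {\it cell} is $Q_b=\{k,s_1,\dots,s_j\}$.

The blocks $(k,1)$ form a spanning tree and are called {\it tree edges}. The {\it tree vectors} $p_k-p_{s_1(k)}$ are free coordinates for $p$ up to translation. A block with $j\ge2$ is called a {\it hinge}, and its {\it axis} is the affine hull of $p_{s_1},\dots,p_{s_{j-1}}$.

Writing $D=D_{ks_j}$ and $Z=Z_{Q_b}$, define the potential and the residual of a block by
\begin{align*}
f_b&=\tfrac14(D-D^*)^2+\tfrac12\kappa_b(Z-Z^*)^2,\\
r_b&=|D-D^*|+|Z-Z^*|,
\end{align*}
where the terms with $Z$ are present only if $j=d$. In that case, let $d!\,\nu$ be the volume of the parallelepiped spanned by $p_{s_i}-p_{s_1}$, $2\le i\le d-1$, taken as $1$ for $d=2$. We set
\begin{equation}
\kappa_b=2/(\nu^*)^2.\label{eq:kappa}
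\end{equation}
By (B), we have $c\le\kappa_b\le C$.

Terms of $V$ that belong to no block are called {\it idle}. The residual of an idle term is $|D-D^*|$ or $|Z-Z^*|$. A strip has no idle terms.

For a hinge, choose a plane normal to the axis that contains the normal components of $p_k-p_{s_1}$ and $p_{s_j}-p_{s_1}$. The {\it turn} by $t$ is the rotation about the axis by the angle $t$ in this plane.

{\bf Lemma 1:}~ There is $\eta=\eta(d,\rho)>0$ with the following property. Let $b=(k,j)$ be a hinge, and let all other edges of $Q_b$ have squared lengths within $x\le\eta$ of their targets. Let $\varphi(t)$ be the value of $f_b$ when $p_k$ alone is turned by $t$. If $|\varphi'(0)|\le\eta$ and $\varphi''(0)\ge-\eta$, then
\[
r_b\le C\,(x+|\varphi'(0)|).
\]

{\bf Proof}~~ Let $\alpha,\beta$ be the distances of $p_k,p_{s_j}$ from the axis, $\tau$ the distance between their projections on it, and $\theta$ the angle between their normal components. With a suitable orientation of the plane,
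\[
D=\tau^2+\alpha^2+\beta^2-2\alpha\beta\cos\theta,\qquad
Z=\nu\alpha\beta\sin\theta,
\]
the second formula being for $j=d$. Near the target, $\alpha,\beta,\tau^2,\nu$ are smooth functions of the other squared lengths of $Q_b$. They are therefore within $Cx$ of their targets. Hence $\varphi(t)$ and its first two derivatives are within $Cx$ of those of $(\alpha^*\beta^*)^2g(\theta+t)$, where, by (\ref{eq:kappa}),
\[
g(\theta)=\begin{cases}
(\cos\theta-\cos\theta^*)^2,& j<d,\\
2-2\cos(\theta-\theta^*),& j=d.
\end{cases}
\]
By (B), the numbers $\alpha^*,\beta^*,|\sin\theta^*|$ lie in $[c,C]$.

For $j<d$, the critical points of $g$ are the nondegenerate zeros $\pm\theta^*$ and the points $0,\pi$, where $g''=-2(1\mp\cos\theta^*)<0$. For $j=d$, they are the nondegenerate zero $\theta^*$ and the point $\theta^*+\pi$, where $g''=-2$.

The hypotheses give $|g'(\theta)|\le C\eta$ and $g''(\theta)\ge-C\eta$. For small $\eta$, compactness of the parameter range forces $\theta$ to be near a zero of $g$, and then within $C|g'(\theta)|\le C(x+|\varphi'(0)|)$ of it. The formulas for $D$ and $Z$ give the claim. {\bf (QED)}

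\subsection{Extension to general formations}

We first record how residuals accumulate.

{\bf Lemma 2:}~ (a) There is $C_1\ge1$ with the following property. Let $y_i$ bound the residuals of the blocks owned by $i$, and let
\[
x_k:=\sum_{i=2}^kC_1^{\,k+1-i}y_i\le c .
\]
Then some proper rigid motion $g$ satisfies $\|p_i-gq_i\|\le x_k$ for all $i\le k$.

(b) There is $F\ge1$, with $F\le C^n$ in general and $F\le Cn^2$ in the stacked case, such that the following holds. If all blocks have residuals at most $y\le1/F$, then all terms have residuals at most $Fy$, and $\max_i\|p_i-gq_i\|\le Fy$ for some proper rigid motion $g$.

{\bf Proof}~~ (a) For $k\le d$, all pairs among the first $k$ agents are blocks, and the claim follows from the Cholesky factorization of their Gram matrix. The motion can be taken proper because the points lie in a hyperplane.

For $k>d$, the vector $v=p_k-p_{s_1}$ satisfies
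\[
2(p_{s_j}-p_{s_1})^Tv=D_{ks_1}+D_{s_1s_j}-D_{ks_j},\quad 2\le j\le d,
\]
and $Z_{T_k}$ is linear in $v$. At the target, the matrix of these $d$ equations has an inverse of norm at most $C$. An error $x_{k-1}\le c$ in the base thus gives an error at most $C_1(x_{k-1}+y_k)=x_k$ in $p_k$.

(b) The general bound follows from (a). In the stacked case, all edges of each $T_k$ are blocks. The argument for (a), applied to $T_k$ alone, places it within $Cy$ of $g_kq$ for a proper motion $g_k$. Each $T_k$ with $k>d+1$ shares a facet with an earlier full simplex, so the rotation parts of their motions differ by at most $Cy$. After one common rotation, every tree vector is therefore within $Cny$ of its target. Summing along the tree gives position errors at most $Cn^2y$. The residuals are bounded accordingly, by (B). {\bf (QED)}

Next we assign to each block a {\it level} $\lambda(b)$ and a multiplicity $m_b$. There are two schedules.

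{\it General schedule.} Tree edges have level $1$. The hinges receive the levels $2,3,\dots$ in lexicographic order. Each hinge is said to {\it depend} on all blocks of lower level, and $m_b=1$.

{\it Stacked schedule.} For a stacked formation, every edge in a cell $Q_b$ is a block. We say that $b$ {\it depends directly} on the other edges of $Q_b$, and dependence is the transitive closure of this relation. It is acyclic, because those edges precede $b$ lexicographically. A {\it chain} is a nonempty sequence of blocks, each depending directly on the previous one. Let $\lambda(b)$ be the largest number of blocks in a chain ending at $b$, and let $m_b$ be the number of chains starting at $b$.

In both schedules, level $1$ consists of the tree edges. Let $L$ be the highest level. For every hinge $e$ and every $\mu>\lambda(e)$,
\begin{equation}
\sum_{b\text{ depends on }e,\ \lambda(b)=\mu}m_b\le m_e.\label{eq:count}
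\end{equation}
For the stacked schedule, this holds because each chain starting at such a $b$ extends back to $e$, and a chain meets level $\mu$ at most once.

The general schedule has $L\le dn$. The stacked schedule can be made much shorter.

{\bf Lemma 3:}~ The bases of a stacked formation can be ordered so that $L\le d^2+d(1+\log_2n)$. For a strip, they can be ordered so that $L\le d^2+d$.

{\bf Proof}~~ Form a forest on the agents $k>d$. The parent of $k$ is the latest member of ${\cal B}_k$ if that member exceeds $d$, and otherwise $k$ is a root. Since the formation is stacked, the base of a child of $k$ consists of $k$ and all but one member of ${\cal B}_k$.

Join each non-leaf to a child with the most descendants. This splits the forest into paths. Leaving a path downwards at least halves the size of the subtree, so a route from a root meets at most $1+\log_2n$ paths. A strip gives a single path.

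Fix one path $k_1,\dots,k_t$. Rank the agents in its bases by the last index $i$ for which they belong to ${\cal B}_{k_i}$, larger indices first, with ties broken in a fixed way. Order every base of the path by this ranking. Then the agent dropped from ${\cal B}_{k_i}$ in the next step is $s_d(k_i)$. With $P_j(k)=\{s_1(k),\dots,s_j(k)\}$, it follows that
\begin{equation}
P_j(k_{i+1})=P_j(k_i)\quad\text{or}\quad P_{j-1}(k_i)\cup\{k_i\}.\label{eq:vine}
\end{equation}

Let $\lambda_0$ be the highest level of an edge inside ${\cal B}_{k_1}$. We claim that edges inside $P_j(k_i)$ have level at most $\lambda_0+j-1$, and that $(k_i,j)$ has level at most $\lambda_0+j$. The first statement holds for $i=1$. For fixed $i$, it implies the second by induction on $j$. Both together give the first for $i+1$, by (\ref{eq:vine}).

Hence each path raises the level by at most $d$. The edges among the first $d$ agents have level at most $d^2$, which completes the proof. {\bf (QED)}

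We use the stacked schedule with this ordering for parts (b) and (c) of Theorem 1, and the general schedule for part (a). Put $A=2C_1$ and
\[
E_\lambda=\max_{\lambda(b)=\lambda}r_b,\qquad
W_\lambda=\max_{\mu<\lambda}A^{\lambda-\mu}E_\mu,
\]
with $W_1=0$ and $E_\lambda=0$ for $\lambda>L$. The next lemma shows that a hinge can be turned without changing any other block of the same or a lower level.

{\bf Lemma 4:}~ There is $\eta_0=\eta_0(d,\rho)$, with $0<\eta_0\le\min(\eta,\frac1{2\rho})$, such that the following hold whenever $e=(k,j)$ is a hinge of level $\lambda$ and $W_\lambda\le\eta_0$.
\begin{itemize}
\item[(a)] The other edges of $Q_e$ have squared lengths within $CW_\lambda\le\eta$ of their targets.
\item[(b)] The turn of $p_k$ extends to a motion of all agents in which the agents before $k$ are fixed and each tree vector is constant or rotates with the turn. Along it, $f_b$ is constant unless $b=e$ or $b$ depends on $e$.
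\item[(c)] If $u,v$ lie in the cell of any block of level $\lambda+h$, $h\ge1$, then $p_u-p_v$ and its first two derivatives along this motion have norm at most $C(h+1)$.
\end{itemize}

{\bf Proof}~~ {\bf (i)} Consider the general schedule. Every agent $i\ge3$ owns a hinge, so the blocks owned by $i<k$ have level at most $\lambda-(k-i)$. Their residuals are at most $A^{i-k}W_\lambda$. By Lemma 2(a), the agents before $k$ are within $W_\lambda$ of a proper copy of their targets. The remaining edges in (a) are blocks of lower level, so (a) follows.

For (b), rotate the tree vector of $k$ and keep all other tree vectors constant. This preserves the distances from $p_k$ to the agents on the axis, and hence all blocks of lower level.

For (c), note that $u,v\le k+h$. At most $h+1$ tree edges lead from each of them to agents $u',v'<k$. Since $\|q_{u'}-q_{v'}\|\le(2h+3)\rho$, we have $\|p_{u'}-p_{v'}\|\le C(h+1)$. All tree vectors have norm at most $C$, and only one of them moves. This gives (c).

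{\bf (ii)} Consider the stacked schedule. Part (a) is immediate. Call a block {\it free} if it differs from $e$ and does not depend on $e$. As $(i,l+1)$ depends on $(i,l)$, the free blocks of $i$ are $(i,1),\dots,(i,J_i)$ for some $J_i\ge1$.

We construct motions $g_i$, each equal to the identity or to the turn, such that $g_i$ describes the motion of the whole cell of $(i,J_i)$. Take the identity for $i<k$. Take the turn for $i=k$, which is consistent because $J_k=j-1$ and the turn fixes the axis.

For $i>k$, let $i'$ be the latest of $s_1(i),\dots,s_{J_i}(i)$. The edges from $i'$ to the other agents of this list are free, since $(i,J_i)$ is free and depends on them. The whole list therefore moves by $g_{i'}$. Move $i$ by $g_i:=g_{i'}$. Every free cell now moves rigidly, which proves (b).

For a hinge $(i,l)$, write
\begin{equation}
p_i-p_{s_l}=(p_i-p_{s_1})+(p_{s_1}-p_{s_l}).\label{eq:reduce}
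\end{equation}
The first vector is a tree vector, and the second belongs to a block of lower level. By repeating this step, an edge of level at most $\lambda+h$ becomes a signed sum of at most $h+2$ edges of level below $\lambda$. These are free and have length at most $C$. This proves (c). {\bf (QED)}

\subsection{Choice of the gains}

By a {\it summand} we mean a block or an idle term. Its {\it support} is the smallest subtree of the spanning tree that contains the agents it involves. Let $N\ge2$ be an upper bound for the number of edges in a support, the number of summands whose supports contain a given tree edge, and the number of idle terms. Let $F_0=F$ if there are idle terms, and $F_0=1$ otherwise.

The proof below fixes constants $C_2\ge1$, $M$ and $\varepsilon<1$ that depend only on $d$ and $\rho$. Put
\[
H=CN^{4d+3},\qquad \zeta=\frac{\eta_0}{4C_2M^LHF_0},
\]
with $C$ sufficiently large. We multiply $f_b$ by
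\begin{equation}
\gamma_b=m_b\,\varepsilon^{\lambda(b)}\label{eq:g1}
\end{equation}
for each hinge $b$. Let $\bar\gamma$ be the maximum of $1$ and these numbers. All tree edges receive the gain $\gamma_T$ and all idle terms the gain $\gamma_I$, where
\begin{equation}
\gamma_T=\frac{2\rho NH\bar\gamma}{\zeta},\qquad
\gamma_I=\frac{\zeta\varepsilon^L}{NH}.\label{eq:g2}
\end{equation}

{\bf Proof of Theorem 1}~~ Let $p$ be an equilibrium with positive semidefinite Hessian. Along every smooth motion through $p$, we then have $V'=0$ and $V''\ge0$. Steps (i)--(iv) show that $p\in{\cal P}$.

{\bf (i)} {\it No tree edge is longer than $R:=2\rho N$.} This needs an argument because, for $d\ge3$, the volume terms have higher degree than the distance terms.

Suppose that $m\ge1$ tree edges are longer than $R$. Let ${\cal U}$ be the union of all supports that contain a long edge. It has at most $mN^2$ edges. Multiply the tree vectors in ${\cal U}$ by $1+t$ and keep the others constant.

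A tree edge of ${\cal U}$ contributes $\gamma_TD(D-D^*)$ to $V'$. This is at least $-\gamma_T\rho^4/4$, and at least $\gamma_TR^4/2$ for a long edge. So the tree edges contribute at least $m\gamma_T$ in total.

At most $mN^3$ other summands change. If the support of one contains a long edge, it is scaled as a whole. Its derivative is then at least $-C\bar\gamma$, because $D(D-D^*)$ and $Z(Z-Z^*)$ are bounded below. Otherwise its agents are within $NR$ of one another, and its derivative is at least $-C\bar\gamma(NR)^{2d}$. Hence $V'\ge m(\gamma_T-H\bar\gamma)>0$, a contradiction.

Consequently, every summand $f$, taken without its factor $\gamma$, and its residual $r$ satisfy
\begin{equation}
r\le H,\qquad |f'|\le Hr,\qquad |f''|\le H\label{eq:crude}
\end{equation}
along any motion in which the first two derivatives of the tree vectors are bounded by $R$. Let $E\le H$ be the largest residual of any summand.

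{\bf (ii)} {\it Tree edges.} Lengthen one tree vector, of length $\ell$, at unit speed, in any direction if $\ell=0$. Its potential $\varphi$ has
\[
\varphi'=\ell(\ell^2-\ell^{*2}),\qquad \varphi''=3\ell^2-\ell^{*2}.
\]
At most $N$ other summands change, and none of them is a tree edge. By (\ref{eq:g2}) and (\ref{eq:crude}), we get $|\varphi'|\le\zeta E/(2\rho)$ and $\varphi''\ge-\zeta/(2\rho)\ge-\ell^{*2}/4$. The latter gives $\ell\ge\ell^*/2\ge1/(2\rho)$, and so
\begin{equation}
E_1\le\zeta E.\label{eq:E1}
\end{equation}

{\bf (iii)} {\it Hinges.} Let $e$ be a hinge of level $\lambda$, and suppose that $W_\lambda\le\eta_0$. Use the motion of Lemma 4. By part (c), every block $b$ of level $\lambda+h$ satisfies
\begin{equation}
r_b\le C(h+1)^d,\label{eq:tail}
\end{equation}
as well as $|f_b'|\le C(h+1)^dr_b$ and $|f_b''|\le C(h+1)^{2d}$.

By (\ref{eq:count}) and (\ref{eq:g1}), the changing blocks of level $\lambda+h$ have total factor at most $\varepsilon^h\gamma_e$. The idle terms are bounded by (\ref{eq:crude}), and $\gamma_e\ge\varepsilon^L$. Dividing $V'=0$ and $V''\ge0$ by $\gamma_e$, we find for $\varphi=f_e$ that
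\begin{align*}
|\varphi'|&\le C\sum_{h\ge1}\varepsilon^h(h+1)^dE_{\lambda+h}+\zeta E,\\
\varphi''&\ge-C\sum_{h\ge1}\varepsilon^h(h+1)^{2d}-\zeta.
\end{align*}
By (\ref{eq:tail}) and $\zeta H\le\eta/4$, Lemma 1 applies when $\varepsilon$ is small. It gives
\begin{equation}
E_\lambda\le C_2\Bigl(W_\lambda+\sum_{h\ge1}\varepsilon^h(h+1)^dE_{\lambda+h}+\zeta E\Bigr),\label{eq:main}
\end{equation}
where $C_2\ge1$ does not depend on $\varepsilon$ or $\zeta$.

{\bf (iv)} {\it All residuals vanish.} Put $M=4AC_2$, $X_0=0$ and
\[
X_\mu=\max_{\lambda\le\mu}M^{\mu+1-\lambda}E_\lambda .
\]
We show by induction that $X_\mu\le\eta_0$ for $\mu\le L$. If $X_{\mu-1}\le\eta_0$, then $W_\lambda\le\eta_0$ for all $\lambda\le\mu$, so (\ref{eq:main}) holds for $2\le\lambda\le\mu$. Multiply it by $M^{\mu+1-\lambda}$ and use
\begin{align*}
M^{\mu+1-\lambda}W_\lambda&\le(A/M)X_\mu,\\
M^{\mu+1-\lambda}E_{\lambda+h}&\le
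\begin{cases}
M^hX_\mu,&\lambda+h\le\mu,\\
CM^h(h+1)^d,&\mu<\lambda+h\le L.
\end{cases}
\end{align*}
The last line comes from (\ref{eq:tail}). The series $\sum_{h\ge1}(\varepsilon M)^h(h+1)^{2d}$ tends to zero with $\varepsilon$. We can therefore fix $\varepsilon=\varepsilon(d,\rho)$ so that, together with (\ref{eq:E1}),
\begin{equation}
X_\mu\le\tfrac12X_\mu+\tfrac14\eta_0+C_2M^L\zeta E,\label{eq:X}
\end{equation}
where the term $\frac14\eta_0$ is absent if $\mu=L$. The last term equals $\eta_0E/(4HF_0)\le\eta_0/4$. This completes the induction.

For $\mu=L$, (\ref{eq:X}) shows that all block residuals are at most
\[
X_L\le\frac{E}{2HF_0}\le\frac1{F_0}.
\]
Thus $E\le F_0X_L$, by Lemma 2(b) if there are idle terms and trivially otherwise. It follows that $E\le E/2$. Hence $E=0$, and $p\in{\cal P}$ by Lemma 2(b).

{\bf (v)} {\it Convergence.} The flow preserves the centroid, and $V$ bounds the tree vectors, so every solution is bounded. A bounded solution of an analytic gradient system converges to an equilibrium \cite{Loj}.

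An equilibrium outside ${\cal P}$ is linearly unstable by (i)--(iv). By the center-stable manifold theorem \cite{Shub}, it has a neighborhood such that the solutions staying there forever start on a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover all incorrect equilibria. A solution converging to one of them lies on one of these submanifolds at some integer time. Since the flow maps are local diffeomorphisms, the corresponding initial conditions form a null set.

By Lemma 2(b), $V$ grows at least quadratically with the distance from the manifold ${\cal P}$ near ${\cal P}$. Its Hessian is thus positive definite in the normal directions, and the convergence is exponential.

{\bf (vi)} {\it Spread.} From (\ref{eq:kappa}), (\ref{eq:g1}) and (\ref{eq:g2}),
\[
\Gamma\le C^L\bigl(NF_0\max_bm_b\bigr)^C .
\]
One may always take $N=n^{d+2}$. For (a), we have $L\le dn$, $m_b=1$ and $F_0\le C^n$.

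In the stacked schedule, a block depends directly on at most $d^2$ others, so at most $C^L$ chains end at a given block. Hence $m_b\le dnC^L$. Lemma 3 and $F_0\le Cn^2$ now give (b).

For a strip, $L\le C$ and $F_0=1$. By (\ref{eq:reduce}), the support of a block has at most $dL$ edges and lies within graph distance $L$ of its owner. The owners along a chain are also within distance $L$ of one another. So $N$ and all $m_b$ can be bounded by $\Delta^C$, which gives (c). {\bf (QED)}

{\it Remark:}~ For the planar strip with ${\cal B}_k=\{k-1,k-2\}$, the rule is particularly simple. After a common rescaling, all edges $\{k,k-2\}$ have gain $1$, all areas have gain $8$, and all edges $\{k,k-1\}$ have one large gain that depends only on $\rho$. The same three numbers work for every $n$.

\section{EXAMPLES}

This section gives two planar families that limit any possible choice of gains.

{\bf Theorem 2:}~ Let $d=2$. There are absolute constants $\rho$ and $c>0$, and formations satisfying Assumption 1 with this $\rho$, as follows.
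\begin{itemize}
\item[(a)] For each $n\ge6$, there is a triangulated Laman formation on which all admissible gains have $\Gamma\ge cn$.
\item[(b)] For each even $n\ge16$, there is a formation of maximum degree at most $8$ on which all admissible gains have $\Gamma\ge c\,2^n$.
\end{itemize}
Zero gains are allowed in both statements.

{\bf Proof}~~ Fix admissible gains, with largest value $\gamma_+$ and smallest nonzero value $\gamma_-$. For any configuration $p'$, there are solutions that start arbitrarily near $p'$ and converge to ${\cal P}$. Since $V$ does not increase along them, any value of $V$ that all of them must reach is at most $V(p')$.

{\bf (i)} An {\it ear} on an edge $\{a,b\}$ is an agent $z$ with neighbors $a,b$ only, whose target triangle has all angles between $50^\circ$ and $70^\circ$. It appears in two distance terms and one area term.

All three gains of an ear are positive. If the area gain were zero, we could reflect $q_z$ in the line $q_aq_b$. If the gain of $\{z,b\}$ were zero, we could reflect $q_z$ in the perpendicular to that line at $q_a$, and likewise for $\{z,a\}$. Each operation gives a zero of $V$ outside ${\cal P}$. A local minimum of an analytic function is Lyapunov stable for its gradient flow \cite{AK}, so this contradicts admissibility.

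If the three terms vanish, the angle at $z$ equals its target or the supplement of it. So $\|p_a-p_b\|$ has one of two well separated values, one of which is its target. By compactness, for each small $\delta>0$ there is $c_\delta>0$ such that the ear contributes at least $c_\delta\gamma_-$ to $V$ whenever
\begin{equation}
\bigl|\,\|p_a-p_b\|-\|q_a-q_b\|\,\bigr|=\delta.\label{eq:ear}
\end{equation}

{\bf (ii)} For (a), take a unit equilateral triangle with $n-3$ ears, at least $m=\lfloor(n-3)/3\rfloor$ on each side. Obtain $p'$ by reflecting the central triangle and carrying the ears of each side along by a proper rigid motion. Only the central area is wrong, so $V(p')\le C\gamma_+$.

On the way from near $p'$ to ${\cal P}$, the central triangle degenerates. Before this happens, one of its sides satisfies (\ref{eq:ear}) for a fixed small $\delta$. Hence $mc_\delta\gamma_-\le C\gamma_+$, which proves (a).

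{\bf (iii)} For (b), we build a chain of rigid bodies that doubles an angle at every step. Write $n=2m+8$, identify ${\bf R}^2$ with ${\bf C}$, and name the agents by their target positions. Let $x_0=0$, and let $x_{j+1}-x_j$ be $1$ for even $j$ and ${\rm i}$ for odd $j$. For a small absolute constant $\psi>0$, put $\psi_j=2^{j-m}\psi$, $\omega_j=e^{{\rm i}\psi_j}$ and
\[
y_j=x_j+t_j(x_{j+1}-x_j),\qquad t_j=\frac{1+\omega_j}{1+2\cos\psi_j}.
\]
Let $R_j$ be the rotation about $x_j$ by $\psi_j$. Since $\omega_{j+1}=\omega_j^2$ and $\omega_j+\omega_j^3(t_j-1)=t_j$, we have
\begin{equation}
R_jR_{j+1}y_j=y_j.\label{eq:fix}
\end{equation}

The agents are $y_0,x_1,y_1,\dots,x_m,y_m$, and the first three form a clique. For $2\le j\le m$, both $x_j$ and $y_j$ have the base $\{x_{j-1},y_{j-2}\}$, and this pair is also an edge. These four agents and five edges are called {\it body $j$}. Finally, with $J=m-2$, we put one ear on each edge of body $J$, one on $\{x_J,x_{J+1}\}$ and one on $\{x_{J+1},y_J\}$.

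There are $n$ agents, of degree at most $8$. As $\psi\to0$, we have $t_j\to2/3$ uniformly. The triangles of each body then tend to have base $1/3$ and height $1$, and the first triangle tends to a right triangle with legs $1/3$ and $2/3$. So Assumption 1 holds with an absolute $\rho$.

The edges of the bodies have the forms $x_jx_{j+1}$, $y_jy_{j+2}$ and $x_jy_l$ with $l-j\in\{-2,-1,1\}$. The only triangles they form are $x_jx_{j+1}y_{j-1}$ and $y_jy_{j+2}x_{j+1}$, and each of these lies in a body. The two further edges $y_0y_1$ and $x_1y_1$ create triangles only among $y_0,x_1,y_1,x_2$.

{\bf (iv)} Put $g_2={\rm id}$ and $g_{j+1}=g_jR_j$. Define $p'$ by applying $g_j$ to body $j$, with each ear following its edge. This is consistent, because $g_{j+1}x_j=g_jx_j$, and $g_{j+2}y_j=g_jy_j$ by (\ref{eq:fix}).

All terms inside bodies and ears vanish at $p'$. The agents $y_0,x_1,x_2$ are not moved, and $y_1$ is moved by at most $C2^{-m}$. Therefore
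\[
V(p')\le C\gamma_+4^{-m}.
\]

Now consider the triangle $x_J,x_{J+1},y_J$, which is not a clique. The ratio $(y_J-x_J)/(x_{J+1}-x_J)$ equals $t_J$ at $q$ and $t_J/\omega_J=\overline{t_J}$ at $p'$. As $\arg t_J=\psi/8$, this triangle is nondegenerate uniformly in $m$, and it is flipped at $p'$. It must degenerate on the way from near $p'$ to ${\cal P}$.

Suppose that the seven edges carrying ears stayed within $\delta$ of their target lengths, for a small absolute $\delta$. Then the two triangles of body $J$ would keep their orientations, so the distance between the agents $x_J$ and $y_J$ would stay within $C\delta$ of its target. All three sides of the flipped triangle would then stay near their targets, and it could not degenerate.

Hence (\ref{eq:ear}) holds at some time for one of the ears, and $c_\delta\gamma_-\le C\gamma_+4^{-m}$. Since $4^m=2^{n-8}$, part (b) follows. {\bf (QED)}

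\section{CONCLUSIONS}

With suitable constant gains, the undirected distance and signed volume law converges almost globally on every formation satisfying Assumption 1, in any dimension. For fixed $d$ and $\rho$, the required spread of the gains is bounded on strips of bounded degree, at most polynomial on stacked formations, and at most exponential in general. In the plane, for large enough fixed $\rho$, the worst cases of the last two classes are $n^{\Theta(1)}$ and $2^{\Theta(n)}$.

The constants come from compactness arguments and have not been evaluated numerically, and collisions have not been considered. It remains open whether a polynomial spread suffices for every uniformly nondegenerate facet-connected mesh. The formation in Theorem 2(b) is not such a mesh.

\end{document}
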